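# Lower Bounds for Isotone Interval Inclusions in Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval methods for nonsmooth optimization enclose a function and its subdifferential over small cubes. We study inclusions computed by inclusion isotone operations of bounded arity, such as the natural interval extension of any expression. For infinitely many dimensions $n$ we construct a piecewise linear function that has Lipschitz constant 1 in the maximum norm and a program of nearly linear length. For each prescribed width, every such inclusion of length $s$ and depth $\ell$ overestimates its range on some cube by a factor of at least $n/(\ell\log s)$, and by at least $(n/\log s)^{1/3}$ whatever the depth, up to powers of $\log n$. If table look-ups are admitted, the factor $n+1$ is attainable at a prescribed width for every such Lipschitz function, with quadratic length and logarithmic depth. The first bound is therefore sharp up to logarithms at polylogarithmic depth. Corresponding bounds are proved for subdifferentials and for bisection methods. No complexity hypothesis is used.

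**Key words:** Interval methods, Nonsmooth optimization, Dependency problem, Lower bounds

**AMS subject classification:** 65G40, 90C26, 90C60, 68Q17

## 1. Introduction

Consider the problem

$$\min f(x)$$

for a locally Lipschitz function $f:\mathbf R^n\to\mathbf R$ that is given by a program. Görges and Ratschek [8] proposed to replace the bundle of a descent method by an outer approximation. They put a cube $Y$ of fixed width $w$ around the iterate and use interval arithmetic to compute a box $F'(Y)\supseteq\partial f(Y)$. Here $\partial f(Y)$ is the union of the Clarke subdifferentials over $Y$. Their local phase stops when this box comes close to zero. A global phase then subdivides $Y$, using inclusions $F(Z)\supseteq f(Z)$ as well.

Both phases depend on the quality of the inclusions, and this quality depends on the expression chosen for $f$. It is expected in [8] that a suitable choice keeps the overestimation small, and Remark 6.1 there points out that a theory for nonsmooth functions is missing. The question has gained weight since deterministic methods with only local information were shown to need exponentially many steps to reach Goldstein stationarity [13]. An inclusion over a cube is not local information.

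We ask how good the *best* expression can be. Let $f$ have Lipschitz constant 1 in the maximum norm, so that its range over a cube of width $w$ has width at most $w$. An inclusion function has the *factor* $K$ if $w(F(Y))\le Kw$ for all these cubes, where $w(\cdot)$ denotes the width. We admit all programs built from inclusion isotone operations with a bounded number of arguments. For length $s$ and depth $\ell$ put

$$K^*(s,\ell)=c\,\max\left\{\frac{n}{\ell\,\log s\,\log^4 n},\ \Big(\frac{n}{\log s\,\log^5 n}\Big)^{1/3}\right\},\tag{1}$$

where $c>0$ is a small constant. For explicit piecewise linear functions in infinitely many dimensions, and for every $w>0$, we prove the following.

(i) No such program has a factor below $K^*(s,\ell)$. In particular, a factor $K$ requires length $\exp(cn/(K^3\log^5n))$.

(ii) Every such program for the subdifferential returns a box containing zero on some cube, although the function is linear with slope 1 on the concentric cube of width $K^*(s,\ell)\,w$.

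(iii) Unless the program is exponentially long, bisection needs exponentially many subboxes to dispose of some cube of this kind (Theorem 6.3).

Conversely, with table look-ups the factor $n+1$ is attainable at a prescribed width, with length $O(n^2)$ and depth $O(\log n)$. Hence, *for polynomial length and polylogarithmic depth, the best factor that can be guaranteed is $n$, up to logarithms.*

These are worst case results, and isotonicity is essential. The formula $f(\operatorname{mid}Y)+[-w/2,w/2]$ has the factor 1, but it extracts the midpoint and uses a Lipschitz constant supplied from outside. For programs that may depend on the midpoint we prove a weaker obstruction, which concerns the order of inclusion (Theorem 6.4).

Earlier limitations are of a different kind. Accurate range computation is NP-hard [14], whereas the formula just given solves our task with one function value. Hertling [10] bounds the order attainable by rewriting rational expressions, and Mirman, Baader and Vechev [16] exclude exact interval analysis of certain ReLU networks.

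The closest work is that of Ikenmeyer et al. [12]. They show that exact three-valued evaluation of Boolean circuits can require exponential size, by a reduction to monotone circuits. Monotone lower bounds are known for Boolean gates [19, 5] and for real gates [9, 18]. A direct translation of these results uses intervals that cover both truth values. The cubes are then about as wide as the distance between the instances, and only a bounded factor results. Our cubes are smaller than this distance by a factor of up to nearly $n$. We know of no earlier lower bound for interval programs in this range.

The construction is a continuous version of Tseitin's parity formulas [21]. Moving a violated constraint along paths is taken from communication complexity [7], where gaps in the maximum norm were studied in [2]. Deleting a few inputs at each instruction goes back to [19, 9]. The new step is to control these deletions by McCann's displacement convexity [15], applied under a box constraint.

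Section 2 contains the model and the upper bound, and Section 3 the function. The probabilistic tools are collected in Section 4. The two central lower bounds are proved in Section 5 and applied to inclusions in Section 6.

## 2. Interval programs (how to get the factor $n+1$)

Let $\mathbf J$ be the set of closed real intervals, including the empty and the unbounded ones. Fix $k\ge3$. An *interval program* starts from the components $Y_1,\dots,Y_n$ of a box. Each instruction applies an operation $\omega:\mathbf J^m\to\mathbf J$, $0\le m\le k$, to intervals obtained earlier. The operations are arbitrary, except that they must be *inclusion isotone*:

$$A_i\subseteq B_i\ \text{ for all } i\quad\Longrightarrow\quad\omega(A_1,\dots,A_m)\subseteq\omega(B_1,\dots,B_m).$$

The *length* $s\ge n$ counts variables and instructions. The *depth* $\ell\ge1$ is the length of the longest chain of instructions.

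The model contains the arithmetic operations, ranges of standard functions, outward rounding, intersections and hulls. A comparison returns $[0,0]$, $[1,1]$ or $[0,1]$, and a branching returns the hull of the cases that are not excluded. Thus natural interval extensions of programs and of their derivatives are covered.

Throughout, $\|\cdot\|$ is the maximum norm and $|\cdot|$ the Euclidean norm. The positive constants $c,C$ depend only on $k$ and may change from line to line.

The following algorithm combines shifted grids [11] with the coding of several integers by one number, cf. [20].

ALGORITHM 2.1. (for obtaining inclusions at a prescribed width)

INPUT PARAMETERS: a width $w>0$ and an integer $K\ge2$.

Divide the coordinates into $m=\lceil n/(K-1)\rceil$ groups of size at most $K-1$. A *grid* assigns to each group a shift $j\in\{0,\dots,K-1\}$ and cuts the axes of this group into the cells $[(j+iK)w,(j+iK+K)w)$, $i\in\mathbf Z$. Steps 1–3 are executed for each of the $K^m$ grids. Empty arguments give empty results, and all other unspecified cases give $\mathbf R$.

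*Step 1 (Location).* If a component of $Y$ lies in cell $i$, return $[i,i]$.

*Step 2 (Coding).* Combine these $n$ integers into one by a binary tree of injections $\mathbf Z^2\to\mathbf Z$.

*Step 3 (Look-up).* From the code of a closed grid cube $Q$, return $f(Q)$ and the components of the box hull of $\partial f(Q)$.

*Step 4 (Intersection).* Intersect the results of all grids to obtain $F(Y)$ and $F'(Y)$.

THEOREM 2.1. *For every locally Lipschitz $f$, Algorithm 2.1 is an interval program of length $O(nK^m)$ and depth $O(\log n+m\log K)$ that computes inclusion functions of $f$ and $\partial f$. Each box $Y$ of width at most $w$ lies in a cube $Q$ of width $Kw$ such that $F(Y)\subseteq f(Q)$ and $F'(Y)$ is contained in the box hull of $\partial f(Q)$.*

*Proof.* All operations are isotone, and each grid returns valid inclusions. A component of $Y$ contains at most one point of $w\mathbf Z$ besides its left endpoint. Hence it lies in a single cell for all shifts but at most one. Each group therefore has a shift that suits all its members. □

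The choice $K=n+1$ gives the upper bound stated in Section 1.

## 3. The objective function (how to hide a dependency)

Let $(V,\mathcal E)$ be a simple cubic graph with $\nu$ vertices in which every $W\subseteq V$ is left by at least

$$c\,|W|\,|V\setminus W|/\nu\tag{2}$$

edges. Such graphs can be constructed for all large even $\nu$ [1]. Fix a vertex $o$ and put

$$d=\lceil\log_2\nu\rceil+3,\qquad n=d^3\nu.$$

A point $t\in\mathbf R^n$ has one block $t_v$ for each vertex. The entries $t_v(\iota)$ of this block correspond to the assignments $\iota$ of indices from $\{1,\dots,d\}$ to the three edges at $v$. If $\iota$ is defined on further edges, these are ignored.

For a family $x=(x_e)_{e\in\mathcal E}$ of nonzero vectors of $\mathbf R^d$, let $u_e=x_e/\|x_e\|$. Define $t^+(x)$ by

$$t^+_v(x)(\iota)=\prod_{e\ni v}u_{e,\iota_e},$$

and let $t^-(x)$ arise from it by negating the block $o$. The sets of all these points are called $S^+$ and $S^-$. Their elements have norm 1.

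LEMMA 3.1. *There is a positively homogeneous, piecewise linear function $g$ on $\mathbf R^n$ with Lipschitz constant 1 and a program of length $O(n\log^3n)$ such that $g\ge1/96$ on $S^+$ and $g\le-1/96$ on $S^-$.*

*Proof.* Put

$$m_{e,i}(t)=\max\{|t_v(\iota)|:v\in e,\ \iota_e=i\}-\|t\|/2.$$

A *test* at an edge $e=vv'$ is a pair $\iota,\iota'$ of assignments to the five edges at $v$ and $v'$ that agree outside $e$. Its value is the larger of the following two numbers:

(a) minus the smallest $m_{e',i}(t)$ among the indices used by $\iota$ and $\iota'$;

(b) the smallest modulus of $t_v(\iota),t_v(\iota'),t_{v'}(\iota),t_{v'}(\iota')$, multiplied by the sign of their product.

Let $\mu(t)$ be the minimum of all test values and all numbers $\max_i m_{e,i}(t)$. This function is piecewise linear and positively homogeneous, with Lipschitz constant $3/2$.

If $\mu(t)>0$, choose for each edge an index $\iota_e$ with $m_{e,\iota_e}(t)>0$, and put $\chi(t)=\prod_v\operatorname{sign}t_v(\iota)$. The tests with $\iota=\iota'$ show that no factor vanishes. The other tests show that a different choice at one edge leaves the product unchanged. Hence $\chi$ is well defined and locally constant on $\{\mu>0\}$.

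Set $g=\frac23\chi\mu$ there and $g=0$ elsewhere. Then $g$ has Lipschitz constant 1, because it can change its sign only where $\mu\le0$. There are $O(\nu d^6)$ tests, which gives the program length.

On $S^\pm$ we have $m_{e,i}=|u_{e,i}|-1/2$. If a test uses an index with $|u_{e',i}|\le1/4$, then (a) is at least $1/4$. Otherwise its four entries have modulus at least $1/64$, and their product is a square. Thus $\mu\ge1/64$. Finally $\chi=\pm1$ on $S^\pm$, since every $u_{e,\iota_e}$ occurs twice. □

We say that an interval program *separates with radius $\epsilon$* if its last interval is nonempty at every point of $S^+$ and empty on every cube $t+[-\epsilon,\epsilon]^n$, $t\in S^-$. The distance between $S^+$ and $S^-$ is at least $1/48$. Nevertheless, short programs will turn out to separate only with a very small radius.

## 4. About the probabilistic tools needed

Let $\gamma$ be the standard Gaussian measure on $\Omega=(\mathbf R^d)^{\mathcal E}$. All sets and functions are Borel. The map $\sigma_e$ negates the block $x_e$. For each vertex $v$ fix a path from $o$ to $v$, and let $\tau_v$ negate the blocks along it. These maps are commuting involutions that preserve $\gamma$ and both norms. By construction,

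$$t^+(\tau_vy)\ \text{ and }\ t^-(y)\ \text{ agree outside the block } v.\tag{3}$$

A set or function is *symmetric* if it is invariant under negation along every cycle of the graph. The maps $t^\pm$ are symmetric. For an edge $e=vv'$, a symmetric set contains $\tau_{v'}z$ if and only if it contains $\sigma_e\tau_vz$.

Let $I\subsetneq\mathcal E$ be a set of *frozen* edges, and let $\Omega_I$ be the subspace of vectors that vanish on $I$. Put $P_\rho=\{u\in\Omega_I:\|u\|<\rho\}$. The *thickening* $Z^\rho$ of a set $Z$ consists of those $z$ for which $\{u\in P_\rho:z+u\in Z\}$ has positive Lebesgue measure in $\Omega_I$. Thickening preserves symmetry, and

$$Z^\rho+P_{\rho'}\subseteq Z^{\rho+\rho'},\qquad x+P_\rho\subseteq Z^\rho\ \text{ for almost all }x\in Z.\tag{4}$$

The second statement holds because, in each fibre parallel to $\Omega_I$, almost every point of $Z$ lies in the support of Lebesgue measure restricted to $Z$.

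The first lemma adapts the arguments of [6, 15] to a box constraint.

LEMMA 4.1. *Let $\mu_1\le\alpha_1\gamma$ and $\mu_2\le\alpha_2\gamma$ be compactly supported measures that have a coupling $\pi_0$ concentrated on $\{(x,z):x-z\in\overline P_{2\rho}\}$. Then they have a coupling $\pi$, concentrated on the same set, with*

$$\int\psi\Big(\frac{x+z}2\Big)\,e^{|x-z|^2/8}\,d\pi\le\sqrt{\alpha_1\alpha_2}\int\psi\,d\gamma\quad\text{for all }\psi\ge0.\tag{5}$$

*Proof.* Write $\overline P_{2\rho}=\prod_i[-\rho_i,\rho_i]$, and put

$$h(u)=|u|^2+m\sum_i\max\{|u_i|-\rho_i,0\}^3,\qquad m\in\mathbf N.$$

This function is $C^2$ and strongly convex. Let $\pi_m$ be an optimal coupling for the cost $h(x-z)$. By Kantorovich duality [22, Theorem 5.10], there is a continuous function $\zeta$ on $\operatorname{supp}\mu_2$ such that, for $\pi_m$-almost all $(x,z)$, the point $z$ attains the minimum in

$$\phi(x)=\min_{z'}\,\big(h(x-z')-\zeta(z')\big).$$

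The function $\phi$ is locally semiconcave. Where it is differentiable, the minimizer $T(x)$ is determined by $\nabla h(x-T(x))=\nabla\phi(x)$.

By Alexandrov's theorem [22, Theorem 14.25], $\nabla\phi$ is almost everywhere differentiable relative to its domain, with a symmetric derivative. At such a point let $H=D^2h(x-T(x))$. Then $H-D^2\phi$ is positive semidefinite and $DT=H^{-1}(H-D^2\phi)$. The eigenvalues of $DT$ are therefore real and nonnegative. For $M(x)=(x+T(x))/2$, the inequality $(1+\lambda)/2\ge\sqrt\lambda$ gives

$$\det DM\ge\sqrt{\det DT}.$$

The map $M$ is injective. Indeed, let two pairs $(x,T(x))$ have the same midpoint and displacements $u,u'$. Exchanging their targets turns both displacements into $(u+u')/2$. Minimality gives $h(u)+h(u')\le2h((u+u')/2)$, so $u=u'$.

Let $p$ and $\varphi$ be the Lebesgue densities of $\mu_1$ and $\gamma$. We have $p\le\alpha_1\varphi$. From $\mu_1(D)\le\mu_2(T(D))$ and the area formula we also get $p\le\alpha_2\,\varphi(T)\det DT$ almost everywhere. The geometric mean of the two bounds yields

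$$p(x)\le\sqrt{\alpha_1\alpha_2}\;\varphi(M(x))\,e^{-|x-T(x)|^2/8}\det DM(x).$$

The area formula for the injective map $M$ now proves (5) for $\pi_m$.

The cost of $\pi_m$ is at most $\int|x-z|^2d\pi_0$ for every $m$. Hence a weak limit point $\pi$ satisfies the box constraint. It satisfies (5) for bounded continuous $\psi\ge0$, and therefore for all $\psi\ge0$. □

LEMMA 4.2. *Let $X$ be bounded and symmetric, let $a,b$ be bounded symmetric integer-valued functions on $X$ and $\Omega$, and let $\alpha_1,\alpha_2,\rho>0$. There are a measure $\pi$ of finite mass $m$ and symmetric sets $X_0,Z_0$ with the following properties.*

(i) *For $\pi$-almost all $(x,z)$ we have $x\in X$, $x-z\in\overline P_{2\rho}$ and $a(x)>b(z)$. The first marginal of $\pi$ is at most $\alpha_1\gamma$, and (5) holds.*

(ii) *$\gamma(X_0)\le2m/\alpha_1$ and $\gamma(Z_0)\le2m/\alpha_2$.*

(iii) *$a(x)\le b(x+u)$ for almost all $(x,u)\in(X\setminus X_0)\times P_{2\rho}$ with $x+u\notin Z_0$. If $I=\emptyset$, this holds for all such pairs.*

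*Proof.* Maximize $\int(a(x)-b(z)-\frac12)\,d\pi$ over the nonnegative measures on $\{x-z\in\overline P_{2\rho}\}$ whose marginals are at most $\alpha_1\gamma|_X$ and $\alpha_2\gamma$. These measures form a convex, weakly compact set. The objective is continuous on it, as one sees by approximating $a$ and $b$ in $L^1(\gamma)$ by bounded continuous functions.

By averaging we obtain a maximizer with symmetric marginals. Replace it by the coupling of Lemma 4.1. This is again a maximizer, since the objective depends only on the marginals. A maximizer gives no mass to $\{a(x)\le b(z)\}$, because deleting that mass would improve it. This proves (i).

Let $X_0$ and $Z_0$ be the sets where the marginal densities with respect to $\gamma$ exceed $\alpha_1/2$ and $\alpha_2/2$. Then (ii) holds.

Suppose that the pairs violating (iii) have positive Lebesgue measure. The image of this measure under $(x,u)\mapsto(x,x+u)$ has marginals with bounded density and bounded support. A small multiple of it could be added to $\pi$, contradicting maximality.

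If $I=\emptyset$, add to $X_0$ every point that has a neighbourhood in which its level set of $a$, taken within $X\setminus X_0$, is null. Enlarge $Z_0$ in the same way, using $b$. Only null sets are added, and a single remaining violation would produce violations of positive measure. □

The following consequence is a Gaussian analogue of Plünnecke's inequality [17].

COROLLARY 4.1. *Let $X$ be bounded and symmetric with $\gamma(X^{2\rho})\le R\gamma(X)$, and let $0<\delta<1$. There is a symmetric $X_1\subseteq X$ with*

$$\gamma(X_1)\ge(1-\delta)\gamma(X),\qquad\gamma(X_1^{3\rho})\le4R^2\gamma(X)/\delta.$$

*Proof.* Apply Lemma 4.2 with radius $3\rho/2$ and with $a=1$, $b=0$, $\alpha_1=1$, $\alpha_2=(\delta/2R)^2$. By (4), almost all midpoints lie in $X^{2\rho}$, so (5) gives $m\le\delta\gamma(X)/2$. Take $X_1=X\setminus X_0$. By (iii), the set $X_1^{3\rho}\setminus Z_0$ is null, and (ii) gives both bounds. □

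From now on, $v$ and $v'$ are independent and uniform on $V$ whenever we average over them.

LEMMA 4.3. *For every symmetric set $Z$,*

$$\mathbf E_{v,v'}\,\gamma\{z\in Z:\tau_{v'}\tau_vz\notin Z\}\le C\Big(\gamma(Z^{1/\nu})-\gamma(Z)+\frac{|I|}{\nu}\,\gamma(Z)\Big).$$

*Proof.* By Gaussian isoperimetry [4], the $\delta$-neighbourhood of a subset of $\mathbf R^d$ of measure $p$ has measure at least $p+c\delta\min\{p,1-p\}$, for $0<\delta\le1$.

Put $\Gamma=\gamma(Z^{1/\nu})-\gamma(Z)$. Thicken $Z$ by $1/\nu$ in one block $e\notin I$ after another. Let $Z_e$ be the set just before block $e$ is treated, and let $\Gamma_e$ be the gain in measure at this step. Then $\sum_e\Gamma_e\le\Gamma$. Isoperimetry in each fibre gives $\gamma(Z_e\triangle\sigma_eZ_e)\le C\nu\Gamma_e$, whence

$$\gamma(Z\triangle\sigma_eZ)\le C\nu\Gamma_e+2\Gamma.$$

For $e\in I$ the left side is at most $2\gamma(Z)$. Its sum over all edges is thus at most $C\nu\Gamma+2|I|\gamma(Z)$.

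Now apply (2) to $W(z)=\{v:\tau_vz\in Z\}$ and integrate over $z$. By symmetry, the edge $e$ leaves $W(z)$ with probability $\gamma(Z\triangle\sigma_eZ)$. The mean of $|W(z)|\,|V\setminus W(z)|/\nu^2$ is the left side of the assertion. □

Put $\beta=1/(4k)$. Let $X$ be bounded and symmetric, and let $a:X\to\{1,\dots,2^L\}$ be a symmetric labelling, $L\ge2$. Given $I$ and $\eta>0$, call $(v,v')$ *admissible* for $x\in X$ if

$$\tau_{v'}\tau_vx\in\{x'\in X:a(x')\ge a(x)\}^{\eta}.$$

Thus any loss of label caused by the sign changes can be repaired by a perturbation smaller than $\eta$ that leaves the frozen edges untouched. The point $x$ is *exceptional* if more than a fraction $\beta/4$ of the pairs are not admissible.

LEMMA 4.4. *If $|I|\le c\nu$, the exceptional points form a symmetric set $B$ with*

$$\gamma(B)\le4\exp(-c\,\eta\nu/\log L).$$

*Proof.* Symmetry is clear, and we may assume $\gamma(B)>0$. Let $p=\lceil C\log L\rceil$ with $C$ large, and put $\rho=p/\nu$. We show that

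$$\gamma(B^{\rho_0+2\rho})>2\gamma(B^{\rho_0})\quad\text{whenever }\rho_0>0,\ \rho_0+3\rho\le\eta/2.\tag{6}$$

Applying (6) to $\rho_0=\rho,3\rho,\dots$ gives $\gamma(B)\le4\cdot2^{-\eta/(4\rho)}$, as required.

Suppose that (6) fails. Label each $z\in B^{\rho_0}$ by the least $i$ with $z\in(B\cap\{a=i\})^{\rho_0}$. For a symmetric set $A\subseteq B^{\rho_0}$ of positive measure, put $R(A)=\gamma(A^{2\rho})/\gamma(A)$. The *level* of $A$ is the least $l$ such that its labels lie in one dyadic block of $2^l$ integers.

Start with $A=B^{\rho_0}$, for which $R(A)\le2$. As long as possible, pass to a symmetric subset of positive measure that has a lower level and a ratio of at most $(1+1/L)R(A)$. After at most $L$ steps we reach a set $A$ that has no such subset, and $1\le R(A)\le2e<6$. By Corollary 4.1 there is a symmetric $A_1\subseteq A$ with

$$\gamma(A_1)\ge\Big(1-\frac1{4L}\Big)\gamma(A),\qquad\gamma(A_1^{3\rho})\le600\,L\,\gamma(A).\tag{7}$$

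If $A$ has level 0, put $A_-=A_+=A_1$. Otherwise let $A_-$ and $A_+$ be the parts of $A_1$ whose labels lie in the lower and the upper half of the block of $A$. In both cases there is an integer $i$ such that the labels are at most $i$ on $A_-$ and at least $i$ on $A_+$. Put $O(r)=A_-^r\cap A_+^r$. Then

$$\gamma(O(2\rho))\ge\gamma(A)/(2L).\tag{8}$$

This is clear at level 0. In the other case the choice of $A$ gives $\gamma(A_\pm^{2\rho})\ge(1+1/L)R(A)\gamma(A_\pm)$. Both thickenings lie in $A^{2\rho}$, which has measure $R(A)\gamma(A)$. Now (8) follows from $(1+1/L)(1-1/(4L))\ge1+1/(2L)$.

Let $r\le3\rho$ and $z\in O(r)$. There is an $x\in B$ with $a(x)\le i$ and $x-z\in P_{\eta/2}$. If $\tau_{v'}\tau_vz\in O(r)$, then this point belongs to $(B\cap\{a\ge i\})^{\eta/2}$, and $(v,v')$ is admissible for $x$ by (4). Since $x$ is exceptional, more than a fraction $\beta/4$ of the pairs move $z$ out of $O(r)$.

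We have $O(r)^{1/\nu}\subseteq O(r+1/\nu)$. If $|I|/\nu$ is small enough, Lemma 4.3 therefore gives

$$\gamma(O(r+1/\nu))\ge(1+c)\,\gamma(O(r)).$$

Together with (8) this shows $\gamma(O(3\rho))\ge(1+c)^p\gamma(A)/(2L)$. As $O(3\rho)\subseteq A_1^{3\rho}$, this contradicts (7) by the choice of $p$. □

## 5. Lower bound results

THEOREM 5.1. *If an interval program of length $s$ and depth $\ell$ separates with radius $\epsilon$, then*

$$\epsilon\le C\,\ell\,\log s\,\log^4n\,/\,n.$$

THEOREM 5.2. *If an interval program of length $s$ separates with radius $\epsilon$, then*

$$\epsilon^3\le C\,\log s\,\log^5n\,/\,n.$$

Both proofs use the same preparations. We have $\epsilon<2$, since otherwise the cubes would contain $S^+$. Separation persists when the radius is decreased, and both assertions are trivial for $\epsilon<1/n$. Hence we assume $1/n\le\epsilon\le1$.

A Gaussian block has norm below $1/2$ with probability at most $2^{-d}\le1/(8\nu)$. For large $R$, the set

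$$U=\{x\in\Omega:1/2\le\|x_e\|\le R\ \text{ for all } e\}$$

therefore has measure at least $3/4$. It is invariant under all $\tau_v$, and $t^+$ has Lipschitz constant 12 on it.

For $x,y\in U$ we use boxes with endpoints in $(\epsilon/4)\mathbf Z$. Let $Y^+(x)$ be the smallest such box containing $t^+(x)$, and let $Y^-(y)$ be the largest one inside $t^-(y)+[-\epsilon,\epsilon]^n$. By isotonicity, the result of the program is nonempty on $Y^+(x)$ and empty on $Y^-(y)$.

Represent each interval $A$ of the program by two *nodes*, $\sup A$ and $-\inf A$. Both equal $-\infty$ if $A$ is empty. Containment of intervals is equivalent to the two inequalities between their nodes. Number the $2s$ nodes in the order of computation, and let $a_j(x)$ and $b_j(y)$ be the values of node $j$ on $Y^+(x)$ and $Y^-(y)$.

These functions are symmetric and take at most $(Cn)^{2n}$ values. We replace the values of each node by their ranks in the joint range of $a_j$ and $b_j$. Lemma 4.4 then applies with $\log L\le C\log n$, also for the reversed order.

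Call $(x,y)$ a *conflict* at $j$ if $a_j(x)>b_j(y)$. We need four facts.

(a) A conflict at a node of an instruction is a conflict at one of its at most $2k$ predecessors. This is isotonicity.

(b) If $(x,y)$ is a conflict at an input node of the block $v_0$, and $\|x-\tau_vy\|\le\epsilon/24$, then $v=v_0$. Otherwise the corresponding entries of $t^+(x)$ and $t^-(y)$ differ by at most $\epsilon/2$, by (3). The component of $Y^+(x)$ is then contained in that of $Y^-(y)$.

(c) Every pair is a conflict at the supremum of the last interval.

(d) If $X^\pm\subseteq U$ and $\gamma(U\setminus X^\pm)\le1/8$, then the points $x\in X^+$ with $\tau_vx\in X^-$ for more than half of the vertices have measure at least $3/8$. This follows from Markov's inequality.

*Proof of Theorem 5.1.* Put $\eta=\epsilon/(24\ell)$ and $\rho_i=(\ell-i)\eta$. Start with $X_0^\pm=U$. Obtain $X_i^+$ from $X_{i-1}^+$ by deleting the exceptional points of the labellings $a_j$ for all nodes $j$ of depth $i$, with $I=\emptyset$. Obtain $X_i^-$ in the same way from the labellings $b_j$ with the order reversed.

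For a node of depth at most $i$, consider the triples $(x,y,v)$ such that $(x,y)\in X_i^+\times X_i^-$ is a conflict there and $\|x-\tau_vy\|\le\rho_i$. We claim that each fixed $x$, and each fixed $y$, occurs with at most $\beta\nu$ vertices.

For $i=0$ this follows from (b). In the induction step only nodes $j$ of depth $i$ need attention. Suppose that $x$ occurs with more than $\beta\nu$ vertices. As $x$ is not exceptional, one of its triples $(x,y,v)$ has the property that $(v,v')$ is admissible for more than $\nu/2$ vertices $v'$. Each of these supplies an $x'\in X^+_{i-1}$ with

$$a_j(x')\ge a_j(x)>b_j(y),\qquad\|x'-\tau_{v'}y\|\le\eta+\rho_i=\rho_{i-1}.$$

By (a) and the induction hypothesis for $y$, there are at most $2k\beta\nu=\nu/2$ such vertices. This contradiction proves the claim for $x$. The argument for $y$ is the same with the roles exchanged.

By (c) and (d), the claim for $i=\ell$ forces more than $1/8$ of the measure to have been deleted on one side. Lemma 4.4 gives

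$$1/8<8s\,\exp\big(-c\,\epsilon\nu/(\ell\log n)\big).$$

The assertion follows, since $\nu\ge cn/\log^3n$. □

This proof uses up part of the radius at every level. To remove the dependence on the depth, we first rearrange the conflicts by Lemma 4.2. Afterwards only a few blocks are near the boundary of the cube, and these can be frozen.

*Proof of Theorem 5.2.* It suffices to derive a contradiction from

$$\epsilon^3\nu\ge C_1\log s\,\log^2n\tag{9}$$

for a large constant $C_1$. Put

$$r=\epsilon/144,\qquad\alpha_1=32s,\qquad\alpha_2=(128k^2)^2\alpha_1,$$

and choose radii $2r\ge r_1>\dots>r_{2s}\ge r$. We maintain symmetric sets $X^\pm$, initially equal to $U$.

A vertex $v$ is a *$(+)$-witness* of node $j$ at $z\in\Omega$ if some conflict $(x,y)\in X^+\times X^-$ at $j$ satisfies

$$\|x-z\|<2r_j,\qquad\|y-\tau_vz\|<r_j.$$

It is a *$(-)$-witness* if some such conflict satisfies $\|y-z\|<2r_j$ and $\|x-\tau_vz\|<r_j$. The node is *settled* if, for each sign, the points with more than $\beta\nu$ witnesses have measure at most $2/\alpha_2$. A settled node stays settled when $X^\pm$ shrink. Input nodes are settled by (b).

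We show that a node $j$ with settled predecessors can be settled by deleting measure at most $2/\alpha_1$ from each of $X^+$ and $X^-$. This completes the proof. Indeed, the total loss on each side is then at most $1/8$, and by (c) and (d) the node in (c) has more than $\nu/2$ witnesses on a set of measure at least $3/8>2/\alpha_2$.

We treat the sign $+$. For the other sign, exchange the two sides and reverse the order.

Let $b^v(z)$ be the least value of $b_j(y)$ with $y\in X^-$ and $\|y-\tau_vz\|<r_j$. If there is no such $y$, take the largest rank. Let $b(z)$ be the least integer such that $b^v(z)\le b(z)$ for more than $\beta\nu$ vertices. The function $b$ is symmetric. If $z$ has more than $\beta\nu$ $(+)$-witnesses, then $a_j(x)>b(z)$ for some $x\in X^+$ with $\|x-z\|<2r_j$.

Apply Lemma 4.2 to $X^+$, $a_j$ and $b$, with $\rho=r_j$ and no frozen edges. If $m\le1$, delete $X_0$. By (iii), only points of $Z_0$ can then have more than $\beta\nu$ $(+)$-witnesses, and (ii) gives the required bounds.

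It remains to exclude $m>1$. In that case $\pi/m$ is a probability measure that still satisfies (i). Let $(x,z)$ be drawn from it, and put

$$I(x,z)=\{e:\|x_e-z_e\|>r\}.$$

By (5), $\mathbf E\,e^{|x-z|^2/8}\le\sqrt{\alpha_1\alpha_2}$. Hence, with probability at least $3/4$,

$$|I(x,z)|\le H:=8r^{-2}\log\big(4\sqrt{\alpha_1\alpha_2}\big)\le C\epsilon^{-2}\log s.\tag{10}$$

Consider the exceptional sets of $(X^+,a_j)$ for $\eta=r/2$ and all $I$ with $|I|\le H$. By (9), $H$ is small enough for Lemma 4.4. The probability that $x$ lies in one of these sets is at most

$$\alpha_1\,(2\nu)^H\cdot4\exp(-c\,\epsilon\nu/\log n),$$

which is at most $1/4$, again by (9). Thus, with probability at least $1/2$, (10) holds and $x$ is not exceptional for $I=I(x,z)$.

Fix such a pair and put $\bar z=(x+z)/2$. Since $a_j(x)>b(z)$, more than $\beta\nu$ vertices $v$ have a point $y_v\in X^-$ with

$$a_j(x)>b_j(y_v),\qquad\|y_v-\tau_vz\|<r_j.$$

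At most $\beta\nu/2$ vertices $v$ form an inadmissible pair with half or more of the $v'$. Let $v$ be one of the more than $\beta\nu/2$ vertices that remain. Each admissible $(v,v')$ supplies an $x'\in X^+$ with $a_j(x')\ge a_j(x)$. This point equals $\tau_{v'}\tau_vx$ on $I$ and differs from it by less than $r/2$ elsewhere.

Now $x$ differs from $\bar z$ by at most $r_j$ on $I$ and by at most $r/2$ elsewhere. Consequently $(x',y_v)$ is a conflict at $j$ with

$$\|x'-\tau_{v'}\tau_v\bar z\|\le r_j,\qquad\|y_v-\tau_v\bar z\|<2r_j.$$

The predecessors have strictly larger radii. By (a), $v'$ is therefore a $(-)$-witness of one of them at $\tau_v\bar z$. This applies to more than $\nu/2=2k\beta\nu$ vertices $v'$. Hence $\tau_v\bar z$ belongs to the set $Z^*$ of points at which some predecessor has more than $\beta\nu$ $(-)$-witnesses.

For a uniform $v$ independent of $(x,z)$, the event $\tau_v\bar z\in Z^*$ thus has probability at least $\beta/4$. On the other hand, $\gamma(Z^*)\le4k/\alpha_2$, because the predecessors are settled. By (5), the probability is at most

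$$\sqrt{\alpha_1\alpha_2}\cdot4k/\alpha_2=\beta/8.$$

This contradiction excludes $m>1$. □

## 6. Outer approximations of ranges and subdifferentials

Let $g$ be the function of Lemma 3.1, and let the constant in (1) be sufficiently small.

THEOREM 6.1. *Let an interval program of length $s$ and depth $\ell$ compute an inclusion function $F$ of $g$. For every $w>0$ there is a cube $Y$ of width $w$ with*

$$w(F(Y))\ge K^*(s,\ell)\,w,\qquad\text{whereas}\quad w(g(Y))\le w.$$

*Proof.* Write $K=K^*(s,\ell)$ and $\lambda=96Kw$, and suppose that no such cube exists. For $t\in S^-$ we have $g(\lambda t)\le-Kw$. Hence $F$ is contained in $(-\infty,0]$ on the cube of width $w$ around $\lambda t$. For $t\in S^+$ we have $g(\lambda t)\ge Kw$. The program

$$Y\mapsto F(\lambda Y)\cap[Kw,\infty)$$

therefore separates with radius $1/(192K)$. Its length is at most $2s+1$ and its depth at most $\ell+2$. This contradicts Theorem 5.1 or Theorem 5.2. □

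For the subdifferential we add one variable and consider

$$f(t,t_0)=\min\{t_0,-g(t)\}.$$

Given $K,w>0$, put $\lambda=192Kw$. The cubes of width $w$ with midpoints $(\lambda t,0)$, $t\in S^-$, are called *$K$-linear*. By Lemma 3.1, $f=t_0$ on a neighbourhood of the concentric cube of width $Kw$.

THEOREM 6.2. *Let an interval program of length $s$ and depth $\ell$ compute an inclusion function $F'$ of $\partial f$. For every $w>0$ and $0<K\le K^*(s,\ell)$ there is a $K$-linear cube $Y$ with $0\in F'(Y)$.*

*Proof.* Let $F_0'$ be the component belonging to $t_0$. Near $(\lambda t,0)$, $t\in S^+$, the function $f$ does not depend on $t_0$. The result of the program

$$Y\mapsto F_0'\big(\lambda Y\times[-w/2,w/2]\big)\cap[0,0]$$

is thus nonempty on $S^+$. By Theorems 5.1 and 5.2, this program does not separate with radius $1/(384K)$. Hence $0\in F_0'(Y)$ for some $K$-linear cube. The other components contain zero as well, since $f=t_0$ near the midpoint. □

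REMARK 6.1. Started at the midpoint of this cube, the local phase of [8] stops at once, for every tolerance. The proof uses $f$ only on a bounded set. For a given $w$, one may therefore pass to $\max\{f,\|\cdot\|-R\}$ with large $R$, which has the bounded level sets assumed in [8].

We turn to the global phase. Let $K\ge1$. A subbox $Z$ of a $K$-linear cube is *discarded* if $0\notin F'(Z)$ or $\inf F(Z)\ge-w/2$. Since $-w/2$ is the minimum of $f$ on the cube, this covers the monotonicity test and the cut-off test.

THEOREM 6.3. *Let an interval program of length $s$ compute inclusion functions $F,F'$ of $f,\partial f$, and let $K\ge1$, $w>0$. Suppose that each $K$-linear cube can be divided into at most $M$ discarded boxes by successive cuts, with arbitrary choices of coordinates and cutting points. Then*

$$\log s+\log M\,\log n\ge c\,n/(K^3\log^5n).$$

*Proof.* We may assume $K\le n$. We work in the slice $t_0=0$. A box $Z$ *survives* if $0\in F_0'(Z)$ and $F(Z)$ meets $(-\infty,-w]$. This property passes to larger boxes. No subbox of a discarded box survives, while all points within $w/8$ of $\lambda S^+$ do.

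Let $G=(w/8)\mathbf Z\cap[-\lambda-w,\lambda+w]$, so that $|G|\le Cn$. For $u=(u_1,\dots,u_n)$ with $u_i\subseteq G$ we define values $R_p(u)\in\{0,1\}$, following the search for tree-like proofs in [3]. Let $R_0(u)=1$ exactly if all $u_i$ are nonempty and the box hull of their product survives.

To compute $R_p(u)$, make $n|G|$ passes through all pairs $(i,a)$. Delete $a$ from $u_i$ if $R_{p-1}$ vanishes when $u_i$ is replaced by $\{a\}$. The final family $u^*$ admits no further deletion. Return $R_{p-1}(u^*)$.

All these steps are monotone in the membership bits of $u$. Hence $R_p$ is computed by an interval program of length at most $s\,n^{C(p+1)}$, and $R_p\le R_0$. By induction, $R_p(u)=1$ if the product of the $u_i$ contains a surviving point.

We also claim that $R_p(u)=0$ if the hull of $u$ can be cut into fewer than $2^{p+1}$ boxes that do not survive. This is clear for $p=0$. For $p>0$, restrict the subdivision to the hull of $u^*$. If this hull is empty or no cut remains, then $R_0(u^*)=0$. Otherwise one side of the first cut consists of fewer than $2^p$ boxes. This side contains a facet $\{t_i=a\}$ of the hull with $a\in u_i^*$. By induction $a$ could be deleted, which is impossible.

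Finally, take $p=\lfloor\log_2M\rfloor$, and let $u_i$ consist of the grid values within $w/8$ of $\lambda Y_i$. The resulting program separates with radius $w/(4\lambda)=1/(768K)$. Theorem 5.2 gives the assertion. □

Mean value forms and other centred forms use quantities computed at the midpoint. To cover them, we now let the whole program depend in an arbitrary way on the midpoint and the width of the box. The boxes need no longer be cubes.

THEOREM 6.4. *There is a piecewise linear function $h$ on $\mathbf R^{2n+1}$, with Lipschitz constant 9 and a program of length $O(n\log^3n)$, that has the following property for every $w>0$. Let an interval program of length at most $\exp(cn/\log^5n)$ return $F(Z)\supseteq h(Z)$ for all boxes of width $w$ with midpoint $(0,\dots,0,5w/8)$. Then $h$ vanishes on a neighbourhood of one of these boxes $Z$, while $w(F(Z))\ge w/768$. The same holds for inclusions of $\partial h$, with the conclusion $w(F'(Z))\ge1/768$.*

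*Proof.* With $\mathbf 1=(1,\dots,1)$, put

$$h(\xi,\zeta,\theta)=\max\{0,\ g(\xi-2\theta\mathbf 1)-D\},\qquad D=\max\{0,\ \max_i(4\theta-\xi_i-\zeta_i)\}.$$

By homogeneity we may take $w=8$. To $Y\subseteq[-2,2]^n$ assign the box $Z(Y)$ given by

$$|\xi_i|\le2+\sup Y_i,\qquad|\zeta_i|\le2-\inf Y_i,\qquad1\le\theta\le9.$$

It has the prescribed midpoint and width, and its components are isotone functions of those of $Y$.

Let $Y$ be the cube of radius $1/100$ around $t\in S^-$. On $Z(Y)$ we have $\|\xi-2\theta\mathbf 1-t\|\le1/100+D$. Hence $g(\xi-2\theta\mathbf 1)-D\le1/100-1/96<0$, and $h$ vanishes near $Z(Y)$.

For $t\in S^+$, the box $Z(\{t\})$ contains the segment $(2\cdot\mathbf 1+t,\ 2\cdot\mathbf 1-t,\ \theta)$, $1\le\theta\le9$. Along it, $h$ falls from at least $1/96$ to 0. By Lebourg's mean value theorem, some subgradient on the segment has a last component of at most $-1/768$.

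Intersect $F(Z(Y))$ with $[1/96,\infty)$, or the last component of $F'(Z(Y))$ with $(-\infty,-1/768]$. The result is nonempty on $S^+$. By Theorem 5.2, it is also nonempty for one of the cubes around $S^-$. There the inclusion contains zero as well, which gives the stated widths. □

REMARK 6.2. Below this length, no centred form gives an order greater than one for $h$, and none makes the overestimation of $\partial h$ tend to zero uniformly with the width. These are the two properties discussed in Remark 6.1 of [8].

REMARK 6.3. For unrestricted depth our bounds do not match. At a prescribed width, and for $2\le K\le n$, the logarithm of the least length that achieves the factor $K$ for $g$ lies between $n/K^3$ and $n/K$, up to powers of $\log n$. The exact exponent of $K$ remains open.
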